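\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}[defn]{Example}
\newtheorem{rem}[defn]{Remark}
\theoremstyle{plain}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thm}[defn]{Theorem}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CG}{\mathbb{C}_{\Gamma}}

\begin{document}

\title{\textbf{The least asymmetry of copulas with a prescribed sub-track section}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every diagonal section belongs to a symmetric copula, but a section along another curve need not. In this paper, we determine the least asymmetry $\max|C(u,v)-C(v,u)|$ of a bivariate copula with prescribed values on an increasing track. This covers sub-track sections, which are taken along a curve from $(x_0,0)$ to $(1,1-x_0)$. The least asymmetry is given by an explicit formula, and a copula attaining it is constructed by means of the two-sided Skorokhod reflection. From the formula we derive a necessary and sufficient condition for a section to belong to a symmetric copula. For $0<x_0<1/2$, we then show that the largest asymmetry forced by a sub-diagonal section is $\min\{x_0,(1-2x_0)/3\}$, which is at most $1/5$, whereas the supremum over all sub-track sections is $\min\{1/3,1-2x_0\}$. Finally, we determine how much of the asymmetry of a given copula can be detected from one of its sub-track sections below the diagonal.
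\end{abstract}

\section{Introduction}

Copulas describe the dependence between random variables separately from their margins \citep{Nelsen2006}. Many standard bivariate models, including the Archimedean and the elliptical ones, are symmetric. The departure of a copula $C$ from symmetry is commonly measured by its \textit{asymmetry}
\[
\mu(C):=\max\{|C(u,v)-C(v,u)| : (u,v)\in[0,1]^2\}.
\]
Every copula satisfies $\mu(C)\le 1/3$, and this bound is attained \citep{KM2006,Nelsen2007}.

Often a copula is known only along a curve, and the best-studied case is that of a given diagonal section $\delta(t)=C(t,t)$. The Bertino copula and the diagonal copula,
\begin{align*}
B_\delta(u,v)&=\min\{u,v\}-\min\big\{t-\delta(t):t\in[\min\{u,v\},\max\{u,v\}]\big\},\\
K_\delta(u,v)&=\min\Big\{u,v,\frac{\delta(u)+\delta(v)}{2}\Big\},
\end{align*}
are symmetric and have the diagonal section $\delta$ \citep{FN1997,FN2002}. Thus the least asymmetry compatible with a diagonal section is always zero. The largest one was found by \citet{KMS2024}.

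For a general increasing track, the possible sections are known from \citet{Genest1999}; see \citet{Ansari2026} for a short proof. The pointwise bounds for copulas with a given curvilinear section were obtained by \citet{DeBaets2019} and \citet{Ouyang2024}. The former paper also studies asymmetry with respect to the curve itself, which is a different notion from $\mu$. Recently, \citet{XZ2026} extended the work of \citet{QSS2008} on sub-diagonal sections to \textit{sub-track sections}
\[
\Gamma(t)=C\big(x_0+\phi_{x_0}^{-1}(t),t\big),\qquad t\in[0,1-x_0],
\]
where $\phi_{x_0}$ is an increasing homeomorphism of $[0,1-x_0]$. Assuming $\phi_{x_0}(t)\le t$, they showed that every such section belongs to a symmetric quasi-copula. They obtained a symmetric copula for $x_0\le1/2$ under three additional monotonicity assumptions.

This difference between quasi-copulas and copulas leads to two problems. First, how asymmetric must a copula with a given sub-track section be? Second, how large can this forced asymmetry become? A curve below the diagonal never contains both $(u,v)$ and $(v,u)$, so the data do not display any asymmetry directly. To our knowledge, neither problem has been considered before.

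In this paper, we solve both. For every track and every section $\Gamma$ along it, we prove that
\[
\min\{\mu(C): C\text{ is a copula with section }\Gamma\}=\Delta(\Gamma),
\]
where $\Delta(\Gamma)$ is the explicit quantity in \eqref{eq:Delta}; for sub-track sections it takes the form \eqref{eq:Deltasub}. The case $\Delta(\Gamma)=0$ replaces the three sufficient conditions of \citet{XZ2026} by one necessary and sufficient condition. For $0<x_0<1/2$, the best-possible upper bound for $\Delta(\Gamma)$ is $\min\{x_0,(1-2x_0)/3\}$ over sub-diagonal sections and $\min\{1/3,1-2x_0\}$ over sub-track sections. In particular, values on a single curve strictly below the diagonal can force a copula to be almost as asymmetric as any copula can be.

Several earlier ideas enter the proofs. The variation of a section was used by \citet{KMS2024} and \citet{Ouyang2024} to find pointwise upper bounds. Our building blocks generalize the Bertino copula, and they are joined along the diagonal as in the diagonal splice of \citet{NQRU2008}. The main new step is to choose the two blocks through a reflection problem so that they differ as little as possible.

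Section 2 fixes the notation, and Section 3 gives a construction of copulas adapted to a track. The least asymmetry is determined in Section 4. Section 5 characterizes the sections of symmetric copulas, Section 6 studies the size of the forced asymmetry, and Section 7 concludes.

\section{Preliminaries}

This section collects the definitions and introduces the quantity $\Delta(\Gamma)$. We write $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$. Inequalities between derivatives of Lipschitz functions are understood almost everywhere.

\subsection{Copulas, tracks and sub-tracks}

\begin{defn}
A function $C:[0,1]^2\to[0,1]$ is a \textit{copula} if $C(t,0)=C(0,t)=0$ and $C(t,1)=C(1,t)=t$ for all $t$, and every rectangle has nonnegative volume
\[
V_C([u_1,u_2]\times[v_1,v_2]):=C(u_2,v_2)-C(u_2,v_1)-C(u_1,v_2)+C(u_1,v_1).
\]
It is \textit{symmetric} if $\mu(C)=0$.
\end{defn}

Whenever a copula $C$ is under discussion, $(U,V)$ denotes a random pair with distribution function $C$.

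\begin{defn}
A \textit{track} is a map $t\mapsto(p(t),q(t))$ on a compact interval $T=[t_-,t_+]$ that goes from $(0,0)$ to $(1,1)$ and has continuous nondecreasing coordinates. A \textit{section} along it is a function $\Gamma:T\to[0,1]$ such that
\begin{itemize}
\item[(S1)] $(p+q-1)^+\le\Gamma\le\min\{p,q\}$;
\item[(S2)] $0\le\Gamma(t)-\Gamma(s)\le p(t)-p(s)+q(t)-q(s)$ for $s\le t$.
\end{itemize}
We denote by $\CG$ the class of copulas $C$ with $C(p(t),q(t))=\Gamma(t)$ for all $t\in T$.
\end{defn}

The restriction of any copula or quasi-copula to a track is a section. A track may cross the diagonal and may contain horizontal or vertical pieces.

\begin{defn}
Let $0\le x_0<1$, let $\phi_{x_0}$ be an increasing homeomorphism of $[0,1-x_0]$, and put $\psi(t):=x_0+\phi_{x_0}^{-1}(t)$. The curve $t\mapsto(\psi(t),t)$, $t\in[0,1-x_0]$, is an \textit{$x_0$-curve}. A function satisfying (S1) and (S2) along it is a \textit{sub-track section}. If $\psi(t)=x_0+t$, it is a \textit{sub-diagonal section}.
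\end{defn}

We always complete an $x_0$-curve to a track by adding the segments from $(0,0)$ to $(x_0,0)$ and from $(1,1-x_0)$ to $(1,1)$. On these segments every copula equals $\min\{u,v\}$, and $\Gamma$ is extended accordingly. Hence all results on tracks apply to sub-track sections. The assumption $\phi_{x_0}(t)\le t$ of \citet{XZ2026} reads $\psi(t)\ge x_0+t$.

\subsection{Notation for the variations of a section}

For a section $\Gamma$ along a track $(p,q)$, put
\[
a:=\min\{p,q\},\qquad b:=\max\{p,q\},\qquad h:=a-\Gamma,\qquad I_t:=[a(t),b(t)].
\]
An interval $[x,y]$ is called \textit{spanned} if $[x,y]\subseteq I_t$ for some $t\in T$. Since $a$ and $b$ map $T$ onto $[0,1]$, every one-point interval is spanned.

Conditions (S1) and (S2) hold if and only if $h\ge0$, $h(t_-)=h(t_+)=0$ and
\begin{equation}\label{eq:h}
-\big(b(t)-b(s)\big)\le h(t)-h(s)\le a(t)-a(s),\qquad s\le t.
\end{equation}
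Let $\Var^{\pm}(h;J):=\sup\sum_i(h(t_i)-h(t_{i-1}))^{\pm}$, where the supremum is over the partitions of the interval $J$. By \eqref{eq:h}, we have $\Var^+(h;[s,t])\le a(t)-a(s)$ and $\Var^-(h;[s,t])\le b(t)-b(s)$. Therefore the relations
\[
F\big(a(t)\big):=\Var^+(h;[t_-,t]),\qquad G\big(b(t)\big):=\Var^-(h;[t_-,t])
\]
define two functions $F$ and $G$ on $[0,1]$, with the following properties:
\begin{itemize}
\item[(P1)] $F$ and $G$ are nondecreasing and 1-Lipschitz;
\item[(P2)] $F(a(t))-G(b(t))=h(t)$ for all $t\in T$;
\item[(P3)] $F(0)=G(0)=0$, $F(1)=G(1)$ and $F\ge G$.
\end{itemize}
The last inequality follows from $F(a(t))\ge G(b(t))\ge G(a(t))$.

\begin{defn}
The \textit{excess function} of $\Gamma$ is $E(x):=F(x)+G(x)-x$, and the \textit{excess} of $\Gamma$ is
\begin{equation}\label{eq:Delta}
\Delta(\Gamma):=\max\{E(y)-E(x):[x,y]\text{ is spanned}\}.
\end{equation}
\end{defn}

The maximum exists by compactness and is nonnegative. By (P1), $E$ is 1-Lipschitz.

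\begin{rem}\label{rem:sub}
Let $\Gamma$ be a sub-track section.

($i$) Since $h=0$ on the two added segments, $G$ is constant on $[0,x_0]$ and $F$ is constant on $[1-x_0,1]$. Hence $E$ is nonincreasing on both intervals. If $x_0\ge1/2$, this gives $\Delta(\Gamma)=0$. If $x_0<1/2$, only intervals $[x,y]\subseteq[x_0,1-x_0]$ matter in \eqref{eq:Delta}.

($ii$) The excess depends only on $a$, $b$ and $\Gamma$. It is therefore unchanged if the curve is replaced by the \textit{folded} curve $(b,a)$, which after reparametrization is an $x_0$-curve with $\psi(t)\ge t$.

($iii$) If $x_0<1/2$ and $\psi(t)\ge t$ for all $t$, then $h(t)=t-\Gamma(t)$ and
\begin{equation}\label{eq:Deltasub}
\Delta(\Gamma)=\max_{\substack{x_0\le x\le y\le1-x_0\\ y\le\psi(x)}}\Big\{\Var^+(h;[x,y])+\Var^-\big(h;[\psi^{-1}(x),\psi^{-1}(y)]\big)-(y-x)\Big\}.
\end{equation}
\end{rem}

\section{Construction of copulas adapted to a track}

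In this section, we fix a track and build copulas from two blocks, one on each side of the diagonal.

A pair $(f,g)$ of continuous nondecreasing functions on $[0,1]$ is called \textit{admissible} if $f(0)=g(0)=0$, $f(1)=g(1)$ and $f\ge g$. For such a pair and $0\le x\le y\le1$, define
\begin{align*}
\Psi(x,y,t)&:=\max\{f(x),f(a(t))\}-\min\{g(y),g(b(t))\},\\
D_{f,g}(x,y)&:=\Big(\min_{t\in T}\Psi(x,y,t)\Big)^+.
\end{align*}

\begin{lem}\label{lem:D}
For an admissible pair, the function $D=D_{f,g}$ has the following properties.

(i) $D(0,y)=D(x,1)=0$ and $D(x,y)\ge f(x)-g(y)$.

(ii) If $[x,y]$ is spanned, then $D(x,y)=(f(x)-g(y))^+$. In particular, $D(x,x)=f(x)-g(x)$.

(iii) If $[x,y]$ is not spanned, then it contains some $I_t$, and
\[
D(x,y)=\big(\min\{f(a(t))-g(b(t)):I_t\subseteq[x,y]\}\big)^+.
\]

(iv) If $x_1\le x_2\le y_1\le y_2$, then $D(x_1,y_1)+D(x_2,y_2)\le D(x_2,y_1)+D(x_1,y_2)$.
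\end{lem}

\begin{proof}
We have $\Psi(0,y,t_-)=\Psi(x,1,t_+)=0$. Moreover, $\Psi(x,y,t)\ge f(x)-g(y)$, with equality when $[x,y]\subseteq I_t$. This proves ($i$) and ($ii$).

($iii$) Let $t_1$ be the first point with $a(t_1)=x$ and $t_2$ the last point with $b(t_2)=y$. Since $[x,y]$ is not spanned, $b(t_1)<y$, and so $t_1<t_2$. The inclusion $I_t\subseteq[x,y]$ holds exactly for $t\in[t_1,t_2]$, and for these $t$ we have $\Psi(x,y,t)=f(a(t))-g(b(t))$. For $t\le t_1$ the first term of $\Psi$ is constant, so $\Psi$ is nonincreasing in $t$. For $t\ge t_2$ the second term is constant, so $\Psi$ is nondecreasing in $t$. Hence the minimum is attained in $[t_1,t_2]$.

($iv$) Put $r_{ij}:=\min_t\Psi(x_i,y_j,t)$, and choose $s,t$ with $r_{21}=\Psi(x_2,y_1,s)$ and $r_{12}=\Psi(x_1,y_2,t)$. For real numbers $\alpha_1\le\alpha_2$ and $\beta_1\le\beta_2$,
\[
\max\{\alpha_1,\beta_1\}+\max\{\alpha_2,\beta_2\}\le\max\{\alpha_2,\beta_1\}+\max\{\alpha_1,\beta_2\},
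\]
and the reverse inequality holds for minima. We distinguish two cases.
\begin{itemize}
\item If $s\le t$, then $\Psi(x_1,y_1,s)+\Psi(x_2,y_2,t)\le r_{21}+r_{12}$. Indeed, the $g$-terms on the two sides agree, and the inequality for maxima applies to the $f$-terms.
\item If $s>t$, then $\Psi(x_1,y_1,t)+\Psi(x_2,y_2,s)\le r_{21}+r_{12}$. Now the $f$-terms agree, and the inequality for minima applies to the $g$-terms.
\end{itemize}
In both cases $r_{11}+r_{22}\le r_{21}+r_{12}$. Also $r_{11},r_{22}\le r_{21}$, because $\Psi$ is nondecreasing in $x$ and nonincreasing in $y$. Consequently,
\[
r_{11}^++r_{22}^+=\max\{0,r_{11},r_{22},r_{11}+r_{22}\}\le r_{21}^++r_{12}^+.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:glue}
Let $(f_1,g_1)$ and $(f_2,g_2)$ be admissible pairs such that $f_1-g_1=f_2-g_2$ and $f_2+g_1$ is 1-Lipschitz. Write $D_i=D_{f_i,g_i}$. Then
\begin{equation}\label{eq:glue}
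C(u,v):=\begin{cases}v-D_1(v,u),&\text{if } v\le u,\\ u-D_2(u,v),&\text{if } u\le v,\end{cases}
\end{equation}
is a copula.
\end{thm}

\begin{proof}
The two expressions agree on the diagonal by Lemma \ref{lem:D}($ii$), and the boundary conditions follow from Lemma \ref{lem:D}($i$). Any rectangle can be cut into finitely many pieces, each of which lies on one side of the diagonal or is a square $[x,y]^2$. Pieces of the first kind have nonnegative volume by Lemma \ref{lem:D}($iv$). For a square, Lemma \ref{lem:D}($i$) and ($ii$) give
\begin{align*}
V_C([x,y]^2)&=(y-x)+\big(D_1(x,y)-D_1(x,x)\big)+\big(D_2(x,y)-D_2(y,y)\big)\\
&\ge(y-x)-\big(g_1(y)-g_1(x)\big)-\big(f_2(y)-f_2(x)\big)\ge0.\qedhere
\end{align*}
\end{proof}

\section{The best-possible lower bound for the asymmetry in the class $\CG$}

We now solve the first problem of the Introduction.

\begin{thm}\label{thm:main}
For every track and every section $\Gamma$ along it, and in particular for every sub-track section,
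\[
\min\{\mu(C):C\in\CG\}=\Delta(\Gamma).
\]
\end{thm}

The theorem follows from Propositions \ref{prop:lower} and \ref{prop:upper} below. We start with the lower bound.

\begin{prop}\label{prop:lower}
Let $C\in\CG$. If $q(t_0)\le x\le y\le p(t_0)$ for some $t_0\in T$, then
\begin{equation}\label{eq:lower}
E(y)-E(x)\le2C(y,x)-C(x,x)-C(y,y)\le C(y,x)-C(x,y).
\end{equation}
Moreover, $\mu(C)\ge\Delta(\Gamma)$.
\end{prop}

\begin{proof}
Choose $s_1\le s_2\le t_0\le t_1\le t_2$ with $p(s_1)=q(t_1)=x$ and $p(s_2)=q(t_2)=y$. On $[s_1,s_2]$ we have $q\le x\le p$, and on $[t_1,t_2]$ we have $q\le y\le p$. Hence, on both intervals, $a=q$, $b=p$ and
\[
h(t)=\PP\big(V\le q(t),\,U>p(t)\big).
\]
For $s\le t$ in $[t_1,t_2]$, it follows that $h(t)-h(s)\le\PP(q(s)<V\le q(t),\,U>y)$. Summing over partitions gives
\[
F(y)-F(x)\le\PP(x<V\le y,\,U>y)=y-x-C(y,y)+C(y,x).
\]
For $s\le t$ in $[s_1,s_2]$, we have $h(s)-h(t)\le\PP(V\le x,\,p(s)<U\le p(t))$, and so
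\[
G(y)-G(x)\le\PP(V\le x,\,x<U\le y)=C(y,x)-C(x,x).
\]
Adding the two estimates yields the first inequality in \eqref{eq:lower}. The second one is $V_C([x,y]^2)\ge0$.

Thus $E(y)-E(x)\le\mu(C)$ whenever $[x,y]\subseteq I_{t_0}$ and $q(t_0)\le p(t_0)$. If $p(t_0)<q(t_0)$, we interchange the coordinates of both the copula and the track. This changes none of $E$, $I_{t_0}$ and $\mu(C)$, so the same estimate holds.
\end{proof}

To attain the bound, one would like to use the pair $(F,G)$ on both sides of the diagonal. Theorem \ref{thm:glue} allows this only when $E'\le0$. We shall instead subtract a function $N$ with $N'\ge E'$ from both $F$ and $G$ on one side. The resulting asymmetry is controlled by the increments of $N$ on spanned intervals. The choice $N=E$ may decrease too much, and the choice $N'=(E')^+$ may increase too much. The next lemma provides a suitable function between them.

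We use the two-sided Skorokhod reflection \citep[Chapter 2]{Harrison1985}, for which \citet{KLRS2007} give an explicit formula. For $c>0$ and a continuous function $E$ on $[0,1]$ with $E(0)=0$, there are continuous nondecreasing functions $L$ and $R$ with $L(0)=R(0)=0$ such that
\begin{equation}\label{eq:sk}
Z:=E+L-R\ \text{ takes values in }[0,c],
\end{equation}
the measure $dL$ is carried by $\{Z=0\}$, and the measure $dR$ is carried by $\{Z=c\}$.

\begin{lem}\label{lem:N}
Let $E$ be a Lipschitz function on $[0,1]$ with $E(0)=0$, and let $c\ge0$. There is a Lipschitz function $N$ with $N(0)=0$ such that

(i) $E'\le N'\le(E')^+$;

(ii) $|N(y)-N(x)|\le c$ for every interval $[x,y]$ with the property that $E(r)-E(s)\le c$ whenever $x\le s\le r\le y$.
\end{lem}

\begin{proof}
If $c=0$, take $N(x)=\int_0^x(E')^+$. Suppose that $c>0$. With the functions in \eqref{eq:sk}, put
\[
N:=E+L=Z+R.
\]

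($i$) Let $[s,t]\subseteq\{Z<c\}$, so that $R$ is constant on $[s,t]$. If $L(t)>L(s)$, then $Z$ has a last zero $t'$ in $[s,t]$, and
\[
L(t)-L(s)=L(t')-L(s)=-Z(s)-\big(E(t')-E(s)\big)\le\int_s^t(E')^-.
\]
Since $dL$ is carried by the relatively open set $\{Z<c\}$, it follows that $L$ is Lipschitz with $0\le L'\le(E')^-$. This proves ($i$).

($ii$) We always have $N(y)-N(x)\ge Z(y)-Z(x)\ge-c$. If $R(y)=R(x)$, then also $N(y)-N(x)=Z(y)-Z(x)\le c$.

Assume that $R(y)>R(x)$, and let $r\in(x,y]$ be the first point with $R(r)=R(y)$. Then $Z(r)=c$, and hence
\[
N(y)-N(r)=Z(y)-c\le0.
\]
We claim that $Z$ has no zero in $[x,r]$. Otherwise, let $s<r$ be its last zero there. Then $L(r)=L(s)$ and $R(r)>R(s)$, so
\[
E(r)-E(s)=c+R(r)-R(s)>c,
\]
contrary to the assumption on $[x,y]$. Therefore $L$ is constant on $[x,r]$, and $N(r)-N(x)=E(r)-E(x)\le c$. Together with $N(y)\le N(r)$, this gives $N(y)-N(x)\le c$.
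\end{proof}

\begin{prop}\label{prop:upper}
Let $N$ be given by Lemma \ref{lem:N} for the excess function of $\Gamma$ and $c=\Delta(\Gamma)$. Let $O$ be the union of the open intervals $(q(t),p(t))$ over all $t$ with $q(t)<p(t)$, and put
\[
N_2(x):=\int_{[0,x]\cap O}N',\qquad N_1:=N-N_2,\qquad f_i:=F-N_i,\qquad g_i:=G-N_i.
\]
Then \eqref{eq:glue} defines a copula $C\in\CG$ with $\mu(C)\le\Delta(\Gamma)$.
\end{prop}

\begin{proof}
\textit{Step 1: $C$ is a copula.} By Lemma \ref{lem:N}($i$) and (P1),
\[
N_i'\le(F'+G'-1)^+\le\min\{F',G'\},\qquad i=1,2.
\]
Hence $f_i$ and $g_i$ are nondecreasing. Since $f_i-g_i=F-G$, both pairs are admissible by (P3). Furthermore, $0\le(f_2+g_1)'=1+E'-N'\le1$. Thus Theorem \ref{thm:glue} applies.

\textit{Step 2: $C$ has the section $\Gamma$.} If $q(t)<p(t)$, then the interior of $I_t$ lies in $O$, so $N_1$ is constant on $I_t$. If $p(t)<q(t)$, then the interior of $I_t$ is disjoint from $O$. Indeed, $p(t)<z<q(t)$ and $q(s)<z<p(s)$ would imply both $t<s$ and $s<t$. In this case $N_2$ is constant on $I_t$.

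Take $i=1$ if $q(t)\le p(t)$ and $i=2$ otherwise. Then $N_i(a(t))=N_i(b(t))$, so Lemma \ref{lem:D}($ii$) and (P2) give
\[
C\big(p(t),q(t)\big)=a(t)-\big(f_i(a(t))-g_i(b(t))\big)^+=a(t)-h(t)=\Gamma(t).
\]

\textit{Step 3: the asymmetry.} Let $[x,y]$ be spanned. By Step 2, one of $N_1$ and $N_2$ is constant on it. All its subintervals are spanned, so Lemma \ref{lem:N}($ii$) applies, and
\begin{equation}\label{eq:diff}
\big|\big(f_1(x)-g_1(y)\big)-\big(f_2(x)-g_2(y)\big)\big|=|N(y)-N(x)|\le\Delta(\Gamma).
\end{equation}
By Lemma \ref{lem:D}($ii$), we obtain $|D_1(x,y)-D_2(x,y)|\le\Delta(\Gamma)$.

If $[x,y]$ is not spanned, we apply \eqref{eq:diff} to each interval $I_t\subseteq[x,y]$. The two minima in Lemma \ref{lem:D}($iii$) then differ by at most $\Delta(\Gamma)$, and so do their positive parts. Since $C(y,x)-C(x,y)=D_2(x,y)-D_1(x,y)$ for all $x\le y$, the proof is complete.
\end{proof}

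\begin{rem}
($i$) The uniform distance from a copula $C$ to the symmetric copulas is $\mu(C)/2$, attained by the mean of $C$ and its transpose. Hence the distance between $\CG$ and the symmetric copulas is $\Delta(\Gamma)/2$.

($ii$) Let $X$ and $Y$ have continuous distribution functions $p$ and $q$. These form a track on $T=[-\infty,\infty]$, and the section of the copula of $(X,Y)$ along it is the distribution function of $\max\{X,Y\}$. Theorem \ref{thm:main} thus gives the least asymmetry of a copula compatible with the laws of $X$, $Y$ and $\max\{X,Y\}$.
\end{rem}

\begin{example}\label{ex:five}
Let $x_0=1/5$ and $\theta\in[0,1]$, and consider the sub-diagonal section
\[
\Gamma_\theta(t)=t-\theta\min\{t,\,|t-2/5|,\,4/5-t\},\qquad t\in[0,4/5].
\]
On the intervals $J_k=[(k-1)/5,k/5]$, $k=1,\dots,5$, the values of $F'$ are $\theta,0,\theta,0,0$ and those of $G'$ are $0,0,\theta,0,\theta$. Thus $E$ can increase only on $J_3$, which is spanned, and
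\[
\Delta(\Gamma_\theta)=(2\theta-1)^+/5.
\]
For $\theta=1$, the values of $N'$ are $0,0,1,-1,0$. The copula of Proposition \ref{prop:upper} then puts mass $1/5$ on each of the squares $J_1\times J_4$, $J_2\times J_2$, $J_3\times J_1$, $J_4\times J_5$ and $J_5\times J_3$. So $\Gamma_1$ belongs to a symmetric quasi-copula \citep{XZ2026}, but every copula with this section has asymmetry at least $1/5$.
\end{example}

\section{Symmetric copulas with a prescribed sub-track section}

In this section, we examine the case of zero excess, first for a general track and then for an $x_0$-curve.

\begin{thm}\label{thm:sym}
For a section $\Gamma$ along a track, the following are equivalent:

(i) $\CG$ contains a symmetric copula;

(ii) $\Delta(\Gamma)=0$;

(iii) $E$ is nonincreasing on $[0,1]$.

\noindent If they hold, then
\[
S_\Gamma(u,v):=\min\{u,v\}-D_{F,G}(\min\{u,v\},\max\{u,v\})
\]
is a symmetric copula in $\CG$.
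\end{thm}

\begin{proof}
Clearly ($iii$) implies ($ii$), and ($ii$) implies ($i$) by Theorem \ref{thm:main}. Let $C\in\CG$ be symmetric. Then $h(t)=\PP(V\le a(t),\,U>b(t))$ for every $t$, and therefore, for $s\le t$,
\begin{align*}
h(t)-h(s)&\le\PP\big(a(s)<V\le a(t),\,V<U\big),\\
h(s)-h(t)&\le\PP\big(b(s)<U\le b(t),\,V<U\big)=\PP\big(b(s)<V\le b(t),\,U<V\big).
\end{align*}
Summing over partitions, we obtain for $x\le y$
\[
F(y)-F(x)+G(y)-G(x)\le\PP(x<V\le y,\,U\ne V)\le y-x,
\]
which is ($iii$).

Under ($iii$), the function $F+G$ is 1-Lipschitz, so $S_\Gamma$ is a copula by Theorem \ref{thm:glue}. Its section is $\Gamma$ by Lemma \ref{lem:D}($ii$) and (P2).
\end{proof}

When the track is the diagonal, Lemma \ref{lem:D} shows that $S_\Gamma$ is the Bertino copula. For sub-track sections, the criterion can be written without variations.

\begin{prop}\label{prop:sym}
Let $0\le x_0<1/2$, and let $\Gamma$ be a sub-track section along an $x_0$-curve with $\psi(t)\ge t$ for all $t$. Then $\CG$ contains a symmetric copula if and only if
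\begin{equation}\label{eq:crit}
\Lambda(t):=\Gamma(t)-\Gamma\big(\phi_{x_0}(t-x_0)\big)+\phi_{x_0}(t-x_0)
\end{equation}
is nondecreasing on $[x_0,1-x_0]$.
\end{prop}

\begin{proof}
We work with Stieltjes measures on $[x_0,1-x_0]$. Put $k:=h\circ\psi^{-1}$. Since $\psi^{-1}(t)=\phi_{x_0}(t-x_0)$, we have $\Lambda(t)=t-h(t)+k(t)$. Moreover, $dF=(dh)^+$ and $dG=(-dk)^+$. By Theorem \ref{thm:sym} and Remark \ref{rem:sub}($i$), a symmetric copula exists if and only if
\[
(dh)^++(-dk)^+\le dt.
\]
Apply the identity $r^++s^+=\max\{0,r,s,r+s\}$ to densities with respect to a common dominating measure. The condition becomes the conjunction of $dh\le dt$, $-dk\le dt$ and $dh-dk\le dt$. The first two inequalities always hold by \eqref{eq:h}, and the third says that $\Lambda$ is nondecreasing.
\end{proof}

\begin{example}
The construction of \citet[Section 5]{XZ2026} requires that $\Gamma(t)-\Gamma(\phi_{x_0}(t-x_0))$ be nondecreasing, together with two further conditions. By Proposition \ref{prop:sym}, the exact condition for existence is obtained by adding the increasing term $\phi_{x_0}(t-x_0)$ and dropping the other two. For the sections $\Gamma_\theta$ of Example \ref{ex:five}, the difference $\Gamma_\theta(t)-\Gamma_\theta(t-1/5)$ has slope $-2\theta$ on $J_3$. The earlier condition therefore holds only for $\theta=0$, while a symmetric copula exists exactly for $\theta\le1/2$.
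\end{example}

\section{Properties of the asymmetry forced by a sub-track section}

This section treats the second problem of the Introduction. We identify the curves along which asymmetry can be forced, find the best-possible bounds for its size, and relate it to the symmetrization of a copula.

\subsection{Curves that can force asymmetry}

\begin{lem}\label{lem:tent}
Consider an $x_0$-curve with $\psi(t)\ge t$ for all $t$. Let $x_0<x<y<1-x_0$ and $e:=y-x$ satisfy
\[
y\le\psi(x),\qquad e\le\psi^{-1}(x),\qquad e\le1-\psi(y).
\]
Then some section $\Gamma$ along this curve has $\Delta(\Gamma)\ge e$.
\end{lem}

\begin{proof}
Define $\tau_r(t):=(\min\{e+t-r,\ e+\psi(r)-\psi(t)\})^+$ and $h:=\tau_{\psi^{-1}(x)}+\tau_y$. By the assumptions, the first summand vanishes outside $(0,x)$ and the second outside $(x,1-x_0)$. On each of finitely many intervals, $h$ is zero or differs by a constant from $t$ or from $-\psi(t)$. Hence \eqref{eq:h} holds, and $\Gamma(t)=t-h(t)$ is a section. The function $h$ falls from $e$ to $0$ on $[\psi^{-1}(x),\psi^{-1}(y)]$ and rises from $0$ to $e$ on $[x,y]$. By \eqref{eq:Deltasub}, $\Delta(\Gamma)\ge e+e-e=e$.
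\end{proof}

\begin{prop}
Fix an $x_0$-curve with $0\le x_0<1$. Every section along it belongs to a symmetric copula if and only if $x_0\ge1/2$ or the curve is the main diagonal.
\end{prop}

\begin{proof}
If $x_0\ge1/2$, then $\Delta(\Gamma)=0$ by Remark \ref{rem:sub}($i$). The same holds for the diagonal, since only one-point intervals are then spanned.

In the remaining cases, we fold the curve as in Remark \ref{rem:sub}($ii$). There is $x\in(x_0,1-x_0)$ with $\psi(x)>x$. For $x_0>0$ this follows from $\psi(x_0)>\psi(0)=x_0$, and for $x_0=0$ from the fact that the curve is not the diagonal. Lemma \ref{lem:tent} applies to every $y>x$ sufficiently close to $x$.
\end{proof}

\subsection{The best-possible upper bounds for the forced asymmetry}

\begin{thm}\label{thm:const}
Let $0<x_0<1/2$.

(i) The maximum of $\Delta(\Gamma)$ over all sub-diagonal sections at $x_0$ is $\min\{x_0,(1-2x_0)/3\}$. Its largest value is $1/5$, attained only at $x_0=1/5$.

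(ii) The supremum of $\Delta(\Gamma)$ over all $x_0$-curves and all sections along them is $\min\{1/3,1-2x_0\}$. The supremum is the same if only curves with $\phi_{x_0}(t)\le t$ are allowed.
\end{thm}

\begin{proof}
($i$) Here $h$ is 1-Lipschitz and $0\le h(t)\le\min\{t,1-x_0-t\}$. Let $[x,y]\subseteq[x_0,1-x_0]$ be spanned, so that $\ell:=y-x\le x_0$. The two variations of $h$ on an interval have a sum of at most its length, and their difference is the increment of $h$. Therefore
\begin{align*}
2\Var^+(h;[x,y])&\le\ell+h(y)\le\ell+1-x_0-y,\\
2\Var^-(h;[x-x_0,y-x_0])&\le\ell+h(x-x_0)\le\ell+x-x_0.
\end{align*}
Adding these inequalities gives $2(E(y)-E(x))\le1-2x_0-\ell$. We also have $E(y)-E(x)\le\ell\le x_0$. Hence $3(E(y)-E(x))\le1-2x_0$, and the upper bound follows. It is attained by Lemma \ref{lem:tent} with $e=\min\{x_0,(1-2x_0)/3\}$, $x=x_0+e$ and $y=x_0+2e$.

($ii$) Theorem \ref{thm:main} and the bound $\mu\le1/3$ give $\Delta(\Gamma)\le1/3$. Since $E$ is 1-Lipschitz, Remark \ref{rem:sub}($i$) gives $\Delta(\Gamma)\le1-2x_0$.

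For the converse, fix $c$ with $\max\{x_0,1/3\}<c<1/2$. Let $\varepsilon=(1-c)/n$, where the integer $n$ is so large that
\[
\varepsilon<\min\{c-x_0,\ 3c-1,\ (1-2c)/3\}.
\]
Call the intervals $[j\varepsilon,(j+1)\varepsilon]$, $1\le j\le n-2$, cells. They cover $[\varepsilon,1-c-\varepsilon]$. Let $h=0$ outside the cells. On each cell, let $h$ rise from $0$ with slope $1-\varepsilon$ over a length $(1-\varepsilon)\varepsilon$, and then return linearly to $0$ at the end of the cell. Put
\[
\psi(t):=t+c-h(t),\qquad t\in[\varepsilon,1-c-\varepsilon],
\]
and extend $\psi$ linearly on the two remaining intervals so that $\psi(0)=x_0$ and $\psi(1-x_0)=1$.

The function $\psi$ is continuous and strictly increasing. Since $h\le\varepsilon<c-x_0$, it satisfies $\psi(t)\ge x_0+t$, so it defines an $x_0$-curve with $\phi_{x_0}(t)\le t$. Both $t-h(t)$ and $h+\psi$ are nondecreasing, so \eqref{eq:h} holds and $\Gamma(t)=t-h(t)$ is a section along this curve.

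The interval $[c,1-c]$ is spanned, because $\psi(c)\ge2c-\varepsilon>1-c$. The function $F$ increases by $(1-\varepsilon)^2\varepsilon$ on each cell. The function $G$ increases by the same amount on the image of each cell under $\psi$, which is its translate by $c$. The cells contained in $[c,1-c]$ have total length at least $1-2c-2\varepsilon$, and so do the translated cells contained in $[c,1-c]$. Consequently,
\[
\Delta(\Gamma)\ge2(1-\varepsilon)^2(1-2c-2\varepsilon)-(1-2c).
\]
The right-hand side tends to $1-2c$ as $n\to\infty$. Letting $c$ decrease to $\max\{x_0,1/3\}$ completes the proof.
\end{proof}

\subsection{Comparison with the symmetrization of a copula}

The symmetric quasi-copulas of \citet{XZ2026} are obtained by the symmetrization $C^*(u,v):=C(\max\{u,v\},\min\{u,v\})$ of \citet{QSS2008}. For a copula $C$, put
\[
\kappa(C):=\max_{x\le y}\big\{2C(y,x)-C(x,x)-C(y,y)\big\}=-\min_{x\le y}V_{C^*}([x,y]^2).
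\]
Cutting rectangles as in the proof of Theorem \ref{thm:glue} shows that $C^*$ is a copula if and only if $\kappa(C)=0$; compare \citet{NQRU2008}. The next result identifies $\kappa(C)$ as the amount of asymmetry that can be detected from one section of $C$ below the diagonal.

\begin{prop}
Let $C$ be a copula, and let $\Gamma$ range over its sections along all $x_0$-curves with $0<x_0<1$ and $\psi(t)\ge t$. Then $\sup\Delta(\Gamma)=\kappa(C)$. In particular, each of these sections belongs to some symmetric copula if and only if $C^*$ is a copula.
\end{prop}

\begin{proof}
The first inequality in \eqref{eq:lower} gives $\Delta(\Gamma)\le\kappa(C)$. Suppose that $\kappa(C)>0$, and let the maximum be attained at $(x,y)$. The maximized expression is nonpositive when $x=0$, $x=y$ or $y=1$, so $0<x<y<1$. For $0<\varepsilon<\min\{x,y-x,1-y\}$, consider the polygonal line through
\[
(\varepsilon,0),\quad(x,x-\varepsilon),\quad(y,x),\quad(y+\varepsilon,y),\quad(1,1-\varepsilon).
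\]
It is an $x_0$-curve with $x_0=\varepsilon$, $\psi(t)\ge x_0+t$ and $\psi(x)=y$. By \eqref{eq:Deltasub}, the section of $C$ along it satisfies
\begin{align*}
\Delta(\Gamma)&\ge\big(h(y)-h(x)\big)+\big(h(x-\varepsilon)-h(x)\big)-(y-x)\\
&=2C(y,x)-C(x,x-\varepsilon)-C(y+\varepsilon,y)-\varepsilon\ \ge\ \kappa(C)-2\varepsilon.
\end{align*}
Letting $\varepsilon\to0$ proves the formula. The last statement follows from Theorem \ref{thm:sym}.
\end{proof}

\section{Conclusions}

We have shown that the least asymmetry of a bivariate copula with a prescribed section $\Gamma$ along an increasing track equals the excess $\Delta(\Gamma)$, and we have constructed a copula attaining it. A symmetric copula exists exactly when the excess function is nonincreasing. For an $x_0$-curve on or below the diagonal with $x_0<1/2$, this amounts to the monotonicity of the single function \eqref{eq:crit}. Apart from the diagonal itself, every $x_0$-curve with $x_0<1/2$ carries sections that force asymmetry. For $0<x_0<1/2$, the best-possible upper bound for the forced asymmetry is $\min\{x_0,(1-2x_0)/3\}$ for sub-diagonal sections and $\min\{1/3,1-2x_0\}$ for sub-track sections.

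\end{document}
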